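# Exploration-Free Learning in Capacity-Constrained Contextual Bandits: Optimal Regret for the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many allocation systems must learn which option suits which arrival while respecting limits on how often each option is used. We study this task as a linear contextual bandit with $K$ arms and $d$-dimensional contexts, in which the final pull counts must lie in a given convex set. For continuous contexts, existing fast rates either use forced sampling or assume that greedy choices explore. We show that neither is needed when the constraints give every arm at least a $\gamma$ share of the $T$ rounds. Our algorithm has no tuning parameters and plays the arm with the largest least-squares estimate net of a capacity price. For nearly log-concave contexts and arms separated by $\Delta\ge\sqrt{d/T}$, its regret is $O\big(\frac d\Delta(1+\log\frac{T\Delta^2}{d})\big)$, and no algorithm improves this dependence on $T$, $d$ and $\Delta$. Its regret is $O(\sqrt{dT})$ for *any* square-integrable context distribution that gives each hyperplane mass less than $\gamma$, and this threshold is sharp.

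## 1 Introduction

### 1.1 Background and Motivation

Learning algorithms increasingly decide how scarce places are allocated, from advertising slots to resettlement locations (Bansak et al., 2018). Such an algorithm only sees the outcome of the option it chose, so the standard advice is to explore. Exploration can be hard to justify. A resettlement agency, for example, may be unwilling to send a family to a city that it believes is a poor fit in order to collect data.

The alternative is to act greedily. In an unconstrained problem, this can leave an option unused forever after a few unlucky outcomes. However, the agency cannot abandon a city when the other cities lack the room to absorb its share. We ask whether this obligation alone supplies all the information that an optimal learner needs.

### 1.2 Setting and Motivation

In our model, each arrival has a context, each arm has an unknown affine reward function, and the number of pulls of each arm is constrained. Both the reward functions and the context distribution must be learned.

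Using every arm does not by itself guarantee learning, because the algorithm chooses *which* arrivals each arm receives. An arm can be used constantly and still be tested only on contexts that confirm a wrong model. Ben Yahmed et al. (2026) observe this for minimum revenue constraints. With one context, the constraints make the greedy algorithm learn, but with two contexts it can have linear regret.

Hard capacities add a second difficulty. The counts of a fixed assignment rule fluctuate by order $\sqrt T$, so a fast rate requires correcting the rule while it is being learned. To our knowledge, it has been open whether a greedy algorithm can be rate-optimal in this model without a diversity assumption.

### 1.3 Our Contribution

We show that it can, for any number of arms. The table compares our results with earlier work, suppressing constants that depend on the number of arms, the minimum share and the regularity of the contexts.

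| | Guarantee | Source of exploration |
|---|---|---|
| Agrawal and Devanur (2016), Han et al. (2023) | $\tilde O(\sqrt T)$ regret | Optimism or randomization |
| Ma et al. (2023), dense case | $O(d^2\log(dT)\log T)$ regret | Assumed diversity condition |
| Zhu and Ryzhov (2023) | Convergence rates, with shares met in the long run | Forced sampling |
| Theorem 1 | $O\big(\frac d\Delta(1+\log\frac{T\Delta^2}{d})\big)$ regret, tight | The constraints |
| Theorem 2 | $O(\sqrt{dT})$ regret, tight | The constraints |

One algorithm achieves both of our bounds. We make no non-degeneracy assumption on the constraints, and the noise only needs finite variance. We also show that the condition on the contexts in Theorem 2 marks the threshold at which the algorithm stops working.

The first two rows of the table allow unknown, context-dependent resource consumption. Our improvement concerns constraints on pull counts, which include knapsacks with known per-arm consumption.

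### 1.4 Related Work

Without constraints, Goldenshluger and Zeevi (2013) obtain logarithmic regret by forced sampling, and Song and Zhou (2022) obtain order $d\log T$ by truncated optimism. Bastani et al. (2021) show that the greedy algorithm has logarithmic regret for two arms under covariate diversity, but can fail with more arms. Kannan et al. (2018) handle arm-specific parameters using smoothed contexts and a warm start.

Bandits with knapsacks were introduced by Badanidiyuru et al. (2018). Under non-degeneracy conditions, fast rates are known without contexts (Sankararaman and Slivkins, 2021), with finitely many contexts (Wu et al., 2015), and with richer feedback (Chen et al., 2024). See also the recent preprint arXiv:2612.35010 on general constraints. When rewards are revealed before each decision, logarithmic regret is well understood (Li and Ye, 2022; Jiang et al., 2022).

The two closest works are Ma et al. (2023) and Zhu and Ryzhov (2023). The extended version of the former obtains polylogarithmic regret for sparse models under margin and diverse-covariate conditions. The diversity condition postulates that greedy choices excite every arm in every direction. In our model this cannot hold for all estimates and prices, since an arm with a very low estimated intercept is almost never chosen. The latter work studies semidiscrete optimal transport with unknown costs, and combines stochastic approximation with forced sampling.

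Our proofs use several existing techniques. The pacing correction is the self-adjusting control of Jasin (2014). Deriving price stability from isoperimetry follows Kitagawa et al. (2019). In safe control, Schiffer and Janson (2024) bound the Gram matrix of the rounds in which a constraint binds, using that an anti-concentrated variable stays spread out on any event of constant probability. Proposition 6 makes such an argument uniform over all large sets of rounds, by the small-ball method of Koltchinskii and Mendelson (2015). Our minimax lower bound reduces regret to estimation, as do Goldenshluger and Zeevi (2013) and He et al. (2022).

## 2 Preliminaries

### 2.1 Outline of Preliminaries

Section 2.2 describes the rewards and Section 2.3 the constraints. Section 2.4 gives our two conditions on the contexts, and Section 2.5 defines regret.

### 2.2 Contexts and Rewards

There are $K\ge2$ arms and $T\ge d\ge1$ rounds. Let $\mathcal F_t$ denote the history after round $t$. In round $t$, the algorithm sees a context $x_t\in\mathbb R^d$ drawn from an unknown distribution $P$, independently of $\mathcal F_{t-1}$. It chooses an arm $a_t$ and observes $r_{a_t}(x_t)+\eta_t$, where

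$$r_k(x)=\langle\theta_k,z\rangle,\qquad z=(1,x),\qquad\|\theta_k\|\le1 .$$

The parameters $\theta_k$ are unknown. Given $(\mathcal F_{t-1},x_t,a_t)$, the noise $\eta_t$ has mean $0$ and variance at most $1$. The *separation* of the arms is

$$\Delta=\min_{j\ne k}\|\nabla r_j-\nabla r_k\|\in[0,2].$$

### 2.3 Constraints

Let $N_t\in\mathbb Z^K$ count the pulls of each arm in the first $t$ rounds. The algorithm is given a nonempty compact convex subset $\mathcal C$ of the probability simplex.

**Definition 1.** An algorithm is *feasible* if, with probability $1$, $\|N_T-M\|_\infty<1$ for some $M\in T\mathcal C$.

The tolerance only accounts for rounding. Integer capacities and quotas on individual arms are met exactly. A knapsack with per-pull consumption in $[0,1]$ is exceeded by less than $K$.

**Assumption 1 (Every arm is needed).** There is a $\gamma>0$ such that $p_k\ge\gamma$ for all $p\in\mathcal C$ and all $k$.

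This holds under minimum quotas. It also holds under capacities $B_k$ if $\sum_{j\ne k}B_j\le(1-\gamma)T$ for every $k$. Finally, suppose that arrivals can be rejected, rewards are non-negative, $B_k\ge\gamma T$, and $\sum_kB_k\le(1-\gamma)T$. It is then optimal to fill every capacity, so we can treat rejection as an arm and take $\mathcal C$ to be a single point.

### 2.4 Context Assumptions

**Assumption 2 (No heavy hyperplane).** There are $\kappa\ge1$, $\rho\in(0,1]$ and $\beta\in(0,\gamma]$ such that $\mathbb E[zz^\top]\preceq\kappa I$ and

$$P(|\langle v,z\rangle|<\rho)\le\gamma-\beta\qquad\text{for all unit vectors }v\in\mathbb R^{d+1}.$$

Such constants exist whenever $P$ is square-integrable and every affine hyperplane has mass less than $\gamma$. Otherwise there would be unit vectors $v_j\to v$ with $P(|\langle v_j,z\rangle|<1/j)>\gamma-1/j$, and Fatou's lemma would give $P(\langle v,z\rangle=0)\ge\gamma$. In particular, $P$ may be discrete.

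**Assumption 3 (Nearly log-concave).** There are $\kappa\ge1$ and an isotropic log-concave distribution $\mu$ such that $\kappa^{-1}\mu\le P\le\kappa\mu$.

Isotropy is only a normalization. The algorithm is affine invariant apart from its choice among several least-squares solutions, and our upper bounds hold for every such choice. Assumption 3 therefore covers every non-degenerate Gaussian and every density bounded above and below on a convex body, with $\theta_k$ and $\Delta$ measured in whitened coordinates.

### 2.5 Problem Statement

A *rule* $\pi$ assigns a possibly random arm $\pi(x)$ to each context. Its *shares* under a distribution $Q$ are the probabilities $\mathbb P_{x\sim Q}(\pi(x)=k)$. For affine functions $f=(f_1,\dots,f_K)$, define

$$V_{f,Q}(q)=\max\big\{\mathbb E_{x\sim Q}[f_{\pi(x)}(x)]:\ \pi\text{ has shares }q\text{ under }Q\big\}.$$

We set

$$\mathrm{OPT}=\max_{p\in\mathcal C}V_{r,P}(p),\qquad\mathrm{Regret}=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_{a_t}(x_t).$$

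**Problem 1.** Given $\mathcal C$ and $T$, find a feasible algorithm with the smallest possible regret, and determine whether it needs to explore.

### 2.6 Notation

We write $q(\pi)$ for the shares of $\pi$ under $P$, and $\mathbf e_k$ for the $k$th basis vector. The expectation $\mathbb E_x$ is over a fresh context and the randomness of the rules, with the history fixed. Let $\operatorname{osc}(\psi)=\max_k\psi_k-\min_k\psi_k$. If the coordinates of $v$ sum to zero, then $|\langle\psi,v\rangle|\le K\operatorname{osc}(\psi)\|v\|_\infty$.

The letter $C$ denotes a constant that is polynomial in $\kappa$, $1/\beta$ and $1/\rho$ and may change between lines. It has no other dependence on $T$, $d$, $\Delta$ or $\mathcal C$. Note that $K\le1/\gamma\le1/\beta$.

## 3 Theoretical Results

### 3.1 Greedy Rules and Prices

Under constraints, the best arm for a context is the one with the highest reward net of the price of its capacity.

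**Definition 2.** Let $\psi\in\mathbb R^K$. A rule is *$(f,\psi)$-greedy* if it selects an arm in $\arg\max_k(f_k(x)-\psi_k)$, breaking ties by a random ordering of the arms drawn independently of $x$.

**Lemma 1.** *Let $Q$ be integrable and write $V=V_{f,Q}$.*

*(a) If $q$ has positive coordinates, then $V$ has a supergradient at $q$. For every such supergradient $\psi$, some $(f,\psi)$-greedy rule has shares $q$ under $Q$ and attains $V(q)$.*

*(b) Under Assumption 1, if $p$ maximizes $V$ over $\mathcal C$, then some supergradient $\psi$ at $p$ satisfies $\langle\psi,p'-p\rangle\le0$ for all $p'\in\mathcal C$.*

The proof is in Appendix B.1. Let $p^*$, $\psi^*$ and $\pi^*$ be the maximizer, prices and rule that Lemma 1 gives for $(r,P)$. Then

$$\mathrm{OPT}=\mathbb E_x\max_k\big(r_k(x)-\psi_k^*\big)+\max_{p\in\mathcal C}\langle\psi^*,p\rangle. \tag{1}$$

By (1), $T\cdot\mathrm{OPT}$ also bounds the expected reward of any assignment with counts in $T\mathcal C$, even one that knows the parameters and all $T$ contexts in advance. Our upper bounds therefore hold against that benchmark too.

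### 3.2 Theorems

Define the rate

$$\mathcal R(T,d,\Delta)=\frac d{\bar\Delta}\Big(1+\log\frac{T\bar\Delta^2}{d}\Big),\qquad\bar\Delta=\max\big(\Delta,\sqrt{d/T}\big).$$

**Theorem 1.** *Under Assumptions 1 and 3, Algorithm 1 is feasible and $\mathrm{Regret}\le C\,\mathcal R(T,d,\Delta)$, where $C$ is polynomial in $\kappa$ and $1/\gamma$.*

The second theorem gives a slower rate for a much larger class of distributions.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 is feasible and $\mathrm{Regret}\le C\sqrt{dT}$.*

The third theorem shows that neither the rates nor the threshold $\gamma$ can be improved.

**Theorem 3.** *Let $K=2$.*

*(a) Let $T\ge d\ge2$, $\Delta_0\in[0,1]$, $\mathcal C=\{(\frac12,\frac12)\}$ and $P=N(0,I_d)$, with standard Gaussian noise. Every algorithm has $\mathrm{Regret}\ge c\,\mathcal R(T,d,\Delta_0)$ on some instance with $\Delta\ge\Delta_0$, where $c>0$ is absolute.*

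*(b) For all $\gamma\in(0,\frac12]$ and $\alpha\in(\gamma,1)$, there is an instance satisfying Assumption 1 whose contexts are bounded, whose heaviest hyperplane has mass $\alpha$, and on which Algorithm 1 has regret $\Omega(T)$.*

When the constraints do not require every arm, the learner can impose a quota on itself.

**Corollary 4.** *Let $\mathcal C$ be arbitrary, and suppose that some maximizer of $V_{r,P}$ over $\mathcal C$ has all coordinates at least a known $\gamma>0$. Then Theorems 1 and 2 hold without Assumption 1 for Algorithm 1 run on $\mathcal C\cap\{p:\min_kp_k\ge\gamma\}$.*

Indeed, the smaller set satisfies Assumption 1 and has the same value of $\mathrm{OPT}$.

## 4 Proof Sketches of Main Results

We begin with Theorem 2, because Theorem 1 sharpens one step of its proof.

### 4.1 Proof Sketch of Theorem 2

The full proof is in Appendix A.

> **Algorithm 1: Greedy with Pacing**
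>
> Input: $\mathcal C$ and $T$. Set $N_0=S_0=0$ and choose any $M_0\in T\mathcal C$. For $t=1,2,\dots$:
>
> 1. For each $k$, let $\hat\theta_{t,k}$ be the minimum-norm least-squares estimate from the past pulls of arm $k$, and let $\hat r_k(x)=\langle\hat\theta_{t,k},z\rangle$.
> 2. Let $\hat P_{t-1}$ be the empirical distribution of the past contexts (a point mass at $0$ if $t=1$), and let $\hat V=V_{\hat r,\hat P_{t-1}}$.
> 3. Choose $p_t\in\arg\max_{p\in\mathcal C}\hat V(p)$. With $s=T-t+1$, set
> $$S_t=S_{t-1}+p_t,\qquad M_t=S_{t-1}+sp_t,\qquad q_t=(M_t-N_{t-1})/s.$$
> 4. If $\min_ksq_{t,k}<1$, *close*. Round each coordinate of $M_{t-1}$ up or down so that the total remains $T$. In this and every later round, play the best estimated arm among those still below their rounded count.
> 5. Otherwise, let $\psi_t$ be a supergradient of $\hat V$ at $q_t$, and let $\pi_t$ be an $(\hat r,\psi_t)$-greedy rule with shares $q_t$ under $\hat P_{t-1}$. Play $a_t=\pi_t(x_t)$.

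**Algorithm intuition.** The vector $M_t$ is the current plan for the final counts, and $q_t$ spreads the unfilled part of the plan over the remaining rounds. If $\mathcal C$ is a single point, $q_t$ is simply remaining capacity divided by remaining time. The prices are dual variables of a transportation linear program. Randomness is used only to break exact ties.

**Pacing.** The correction $p_t-q_t$ is a martingale plus a bias caused by estimating $P$. Its mean square is $O(d/s)$ when $s$ rounds remain. Every arm therefore keeps a share of nearly $\gamma$ or more until shortly before the end (Proposition 5).

**Free exploration.** Each thin slab contains less than a $\gamma$ fraction of the observed contexts. Any arm that receives nearly a $\gamma$ fraction must then receive many contexts outside every slab, however they were selected. This gives a mean squared estimation error of $O(d/t)$ (Proposition 6).

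**Combining the terms.** We charge each deviation from the target shares $p_t$ at the true prices $\psi^*$. These charges telescope, because the algorithm pays its deviations back. The remaining loss in each round is at most linear in the estimation and pacing errors (Proposition 7), and it sums to $O(\sqrt{dT})$.

### 4.2 Proof Sketch of Theorem 1

The full proof is in Appendix C. Under Assumption 3, the remaining loss is quadratic in the same errors, for two reasons. First, an estimation error of size $\epsilon$ only matters for a fraction $O(\epsilon/\Delta)$ of the contexts. Second, isoperimetry places mass near every boundary between two groups of arms, so a small change in shares needs only a small change in prices. Summing the smaller of the linear and quadratic bounds gives $\mathcal R(T,d,\Delta)$.

## 5 Discussion

When every arm is needed and no hyperplane is heavy, capacity constraints provide all the exploration required for the optimal regret rate. Several questions remain.

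Our constants are polynomial in $1/\gamma$, and our lower bound uses two arms, so the optimal dependence on the number of arms is not determined. We also do not cover the boundary case in which the heaviest hyperplane has mass exactly $\gamma$. Finally, it would be interesting to allow unknown, context-dependent consumption. Our price stability argument uses that a price shifts all rewards of an arm equally, and this would need to be replaced.

## Appendix A. Proof of Theorem 2

### A.1 Proof of Feasibility of Algorithm 1

Each $M_t$ is a sum of $T$ points of $\mathcal C$, so $M_t\in T\mathcal C$. The algorithm closes by round $T$, because in that round the coordinates of $sq_t$ sum to $1<K$.

Suppose it closes in round $t$. If $t\ge2$, then round $t-1$ did not close, so every coordinate of $M_{t-1}-N_{t-2}$ is at least $1$. Hence $M_{t-1}\ge N_{t-1}$ coordinatewise, and this also holds if $t=1$. Since $N_{t-1}$ is integral, the rounding of $M_{t-1}$ is also at least $N_{t-1}$. The closing phase makes $N_T$ equal to this rounding, so $\|N_T-M_{t-1}\|_\infty<1$. ∎

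### A.2 Proof of Regret Bound of Algorithm 1

Let $\zeta_n$ be the supremum of $|\hat P_n(A)-P(A)|$ over all intersections $A$ of at most $K$ open or closed half-spaces, and set $\zeta_0=1$. This class has VC dimension $O(dK\log K)$ (Blumer et al., 1989). A class of VC dimension $v$ has expected uniform deviation $O(\sqrt{v/n})$ (Vershynin, 2018, Section 8.3). The Efron–Stein inequality gives $\operatorname{Var}(\zeta_n)\le1/n$. Therefore

$$\mathbb E\zeta_n^2\le Cd/(n+1). \tag{2}$$

For a fixed tie-breaking order, the set of contexts that a greedy rule sends to one arm belongs to this class. Averaging over the order shows that every greedy rule $\pi$ with shares $\hat q$ under $\hat P_n$ satisfies

$$\|q(\pi)-\hat q\|_\infty\le\zeta_n. \tag{3}$$

Define $D_t=(N_t-S_t)/(T-t)$, so that $q_t=p_t-D_{t-1}$. Let

$$\tau=\min\{t\ge1:\ \|D_{t-1}\|_\infty>\beta/8\ \text{ or }\ T-t+1<2/\gamma\}.$$

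Then $\tau\le T$ and $\{t<\tau\}\in\mathcal F_{t-1}$. For $t<\tau$ we have $q_{t,k}\ge\gamma-\beta/8\ge\gamma/2$ and $s\ge2/\gamma$, so the algorithm does not close before round $\tau$.

**Proposition 5 (Pacing).** *Under Assumption 1, for any $\beta\in(0,\gamma]$ and $t\le T$,*

$$\mathbb E\max_{0\le u<\min(t,\tau)}\|D_u\|_\infty^2\le\frac{Cd}{T-t+1},\qquad\mathbb P(\tau\le t)\le\frac{Cd}{T-t+1}.$$

Next, let $\epsilon_t=\max_k\|\hat\theta_{t,k}-\theta_k\|$.

**Proposition 6 (Free Exploration).** *For each $t\le T$ there is an event $\mathcal E_t\in\mathcal F_{t-1}$ on which $t<\tau$, $\zeta_{t-1}\le\beta/8$ and $\epsilon_t\le1$, such that*

$$\mathbb P(\{t<\tau\}\setminus\mathcal E_t)\le Cd/t,\qquad\mathbb E[\epsilon_t^2\mathbf 1_{\mathcal E_t}]\le Cd/t.$$

These propositions are proved in Appendices B.2 and B.3. Define

$$\omega_t=\|D_{t-1}\|_\infty+2\zeta_{t-1},\qquad m_t=\sqrt{d/\min(t,\,T-t+1)}.$$

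Together with (2), the two propositions give

$$\mathbb P(\mathcal E_t^c)\le C\min(1,m_t^2),\qquad\mathbb E[(\epsilon_t+\omega_t)^2\mathbf 1_{\mathcal E_t}]\le Cm_t^2. \tag{4}$$

We also need the prices to be bounded.

**Lemma 2.** *Suppose the coefficient vectors of $f_1,\dots,f_K$ have norm at most $2$. If an $(f,\psi)$-greedy rule $\pi$ has $\min_kq(\pi)_k\ge\gamma/2$, then $\operatorname{osc}(\psi)\le8\sqrt\kappa/\gamma$.*

*Proof.* Let $k$ have the largest price and $j$ the smallest. Wherever $k$ is selected, $f_k-f_j\ge\operatorname{osc}(\psi)$. Hence $\frac\gamma2\operatorname{osc}(\psi)\le\mathbb E_x|f_k-f_j|\le4\sqrt\kappa$. ∎

In particular, $\operatorname{osc}(\psi^*)\le C$. For $t<\tau$, define the adjusted loss

$$H_t=\mathrm{OPT}-\mathbb E_x[r_{\pi_t(x)}(x)]-\langle\psi^*,p_t-q(\pi_t)\rangle.$$

Since $\mathbb E_x\max_k|r_k|\le K\sqrt\kappa$, both $H_t$ and the conditional regret of any round are at most $C$.

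**Proposition 7 (One Round).** *Write $\xi_k=\hat r_k-r_k$, $a=\pi_t(x)$, $a^*=\pi^*(x)$ and $q=q(\pi_t)$. On $\mathcal E_t$, there are prices $\phi$ and an $(\hat r,\phi)$-greedy rule with shares $q^\circ$ under $P$ such that all coordinates of $q$ and $q^\circ$ are at least $\gamma/2$, $\|q-q^\circ\|_\infty\le\omega_t$, and*

$$H_t\le\mathbb E_x[\xi_a-\xi_{a^*}]+K\omega_t\big(\operatorname{osc}(\psi_t-\phi)+\operatorname{osc}(\phi-\psi^*)\big). \tag{5}$$

The proof is in Appendix B.4. We now combine the terms.

Since $q(\pi_t)=\mathbb E[\mathbf e_{a_t}\mid\mathcal F_{t-1}]$ for $t<\tau$, the adjustments telescope:

$$\mathbb E\sum_{t<\tau}\langle\psi^*,p_t-q(\pi_t)\rangle=\mathbb E\langle\psi^*,S_{\tau-1}-N_{\tau-1}\rangle.$$

The vector $S_{\tau-1}-N_{\tau-1}$ has coordinate sum zero, and it vanishes if $\tau=1$. Otherwise,

$$\|S_{\tau-1}-N_{\tau-1}\|_\infty\le1+(T-\tau+2)\|D_{\tau-2}\|_\infty\le2(T-\tau+1).$$

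Moreover, $\mathbb E[T-\tau+1]=\sum_t\mathbb P(\tau\le t)\le\sum_t\mathbb P(\mathcal E_t^c)$. Charging $C$ for each round in which $\mathcal E_t$ fails and using (4), we obtain

$$\mathrm{Regret}\le\sum_{t=1}^T\mathbb E[H_t\mathbf 1_{\mathcal E_t}]+C\sum_{t=1}^T\min(1,m_t^2). \tag{6}$$

On $\mathcal E_t$, Lemma 2 applies to $\psi_t$, $\phi$ and $\psi^*$. Also, $\mathbb E_x[\xi_a-\xi_{a^*}]\le\sum_k\mathbb E_x|\xi_k|\le K\sqrt\kappa\,\epsilon_t$. Thus (5) gives $H_t\le C(\epsilon_t+\omega_t)$, and (4) gives

$$\mathbb E[H_t\mathbf 1_{\mathcal E_t}]\le Cm_t. \tag{7}$$

Since $\min(1,m_t^2)\le m_t$ and $\sum_tm_t\le4\sqrt{dT}$, the theorem follows from (6) and (7). ∎

## Appendix B. Proofs of Results Used in Appendix A

### B.1 Proof of Lemma 1

The maximum defining $V$ is attained by weak-$*$ compactness of the set of rules, and mixing rules shows that $V$ is concave. Hence $V$ has supergradients on the relative interior of the simplex.

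If $\psi$ is a supergradient at $q$, then an optimal rule for $q$ maximizes $\mathbb E_Q[f_{\pi(x)}(x)-\psi_{\pi(x)}]$ over all rules. It therefore almost surely selects an arm in $J(x)=\arg\max_k(f_k(x)-\psi_k)$. The share vectors of all rules with this property form the polytope

$$\sum_{J}Q(J(x)=J)\cdot\operatorname{conv}\{\mathbf e_k:k\in J\}.$$

Each vertex uniquely maximizes some linear functional with distinct coefficients. It is therefore attained by breaking ties in decreasing order of those coefficients. Writing $q$ as a mixture of vertices gives an $(f,\psi)$-greedy rule with shares $q$. Its reward is $\mathbb E_Q\max_k(f_k-\psi_k)+\langle\psi,q\rangle=V(q)$, which proves (a).

Part (b) is the first-order optimality condition for a concave function on a convex set. It applies because $\mathcal C$ lies in the relative interior of the domain of $V$. ∎

### B.2 Proof of Proposition 5 (Pacing)

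For $j<\tau$, substituting $p_j=q_j+D_{j-1}$ gives

$$(T-j)D_j=(T-j+1)D_{j-1}+\mathbf e_{a_j}-p_j=(T-j)D_{j-1}+\mathbf e_{a_j}-q_j.$$

Hence, for $u<\tau$,

$$D_u=\sum_{j\le u}\frac{\mathbf e_{a_j}-q(\pi_j)}{T-j}+\sum_{j\le u}\frac{q(\pi_j)-q_j}{T-j}.$$

Let $s=T-t+1$. After inserting the indicators $\mathbf 1\{j<\tau\}$, the first sum is a martingale. By Doob's inequality, its squared norm has expected maximum over $u<t$ at most $4\sum_{i\ge s}i^{-2}\le8/s$.

By (3), the second sum has $\ell_\infty$ norm at most $\sum_{j<t}\zeta_{j-1}/(T-j)$. By (2) and Minkowski's inequality, the $L^2$ norm of this bound is at most

$$C\sqrt d\sum_{j<t}\frac1{\sqrt j\,(T-j)}\le C\sqrt d\,\Big(\frac2T\sum_{j\le T/2}j^{-1/2}+\sum_{i\ge s}i^{-3/2}\Big)\le C\sqrt{d/s}.$$

This proves the first claim. The second is trivial if $s<2/\gamma$. Otherwise, $\tau\le t$ implies $\|D_{\tau-1}\|_\infty>\beta/8$, and the claim follows from Markov's inequality. ∎

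### B.3 Proof of Proposition 6 (Free Exploration)

Take $\mathcal E_1=\emptyset$. For $t\ge2$, let $n=t-1$ and

$$Y=\sum_{j\le n}\mathbf 1\{j<\tau\}\big(\mathbf e_{a_j}-q(\pi_j)\big).$$

Let $\mathcal E'$ be the event that $t<\tau$ and that each of

$$\zeta_n,\qquad\frac1n\sum_{j=0}^{n-1}\zeta_j,\qquad\frac{\|Y\|}n$$

is at most $\beta/8$. All three have second moment at most $Cd/n$, by (2), Minkowski's inequality and $\mathbb E\|Y\|^2\le n$. Therefore $\mathbb P(\{t<\tau\}\setminus\mathcal E')\le Cd/t$.

For $j<\tau$, (3) gives $q(\pi_j)_k\ge\gamma-\beta/8-\zeta_{j-1}$. On $\mathcal E'$, every arm has therefore been pulled at least $(\gamma-3\beta/8)n$ times.

For any unit vector $v$, the slab $\{x:|\langle v,z\rangle|<\rho\}$ is an intersection of at most two half-spaces. By Assumption 2, on $\mathcal E'$ it contains at most $(\gamma-7\beta/8)n$ of the first $n$ contexts. Every arm has thus received at least $\beta n/2$ contexts outside the slab. This holds simultaneously for all $v$, so

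$$G_k:=\sum_{j\le n}\mathbf 1\{a_j=k\}z_jz_j^\top\succeq\frac{\beta\rho^2n}2I\qquad\text{for all }k.$$

On $\mathcal E'$ we have $\hat\theta_{t,k}-\theta_k=G_k^{-1}W_k$, where $W_k=\sum_{j\le n}\mathbf 1\{a_j=k\}z_j\eta_j$. Orthogonality of martingale increments gives $\sum_k\mathbb E\|W_k\|^2\le n\kappa(d+1)$. Hence

$$\mathbb E[\epsilon_t^2\mathbf 1_{\mathcal E'}]\le\frac{4\kappa(d+1)}{\beta^2\rho^4n}\le\frac{Cd}t.$$

Take $\mathcal E_t=\mathcal E'\cap\{\epsilon_t\le1\}$. Markov's inequality gives $\mathbb P(\mathcal E'\setminus\mathcal E_t)\le Cd/t$. ∎

### B.4 Proof of Proposition 7 (One Round)

Apply Lemma 1 to $\hat V$ at its maximizer $p_t$. This gives prices $\phi$ with $\langle\phi,p^*-p_t\rangle\le0$, and an $(\hat r,\phi)$-greedy rule $\pi^\circ$ with shares $p_t$ under $\hat P_{t-1}$. Let $q^\circ=q(\pi^\circ)$ and $a^\circ=\pi^\circ(x)$. By (3),

$$\|q^\circ-p_t\|_\infty\le\zeta_{t-1},\qquad\|q-p_t\|_\infty\le\zeta_{t-1}+\|D_{t-1}\|_\infty.$$

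Thus $\|q-q^\circ\|_\infty$ and $\|q-p_t\|_\infty$ are at most $\omega_t$. On $\mathcal E_t$, all coordinates of $q$ and $q^\circ$ are at least $\gamma-\beta/4\ge\gamma/2$.

Because $a$ maximizes $\hat r_k-\psi_{t,k}$ and $a^\circ$ maximizes $\hat r_k-\phi_k$,

$$\mathbb E_x[\hat r_{a^\circ}-\hat r_a]\le\langle\psi_t,q^\circ-q\rangle,\qquad\mathbb E_x[\hat r_{a^*}-\hat r_{a^\circ}]\le\langle\phi,p^*-q^\circ\rangle\le\langle\phi,p_t-q^\circ\rangle.$$

We also have $\mathrm{OPT}-\mathbb E_x[r_a]=\mathbb E_x[\hat r_{a^*}-\hat r_a]+\mathbb E_x[\xi_a-\xi_{a^*}]$. Adding the two inequalities and rearranging gives

$$H_t\le\mathbb E_x[\xi_a-\xi_{a^*}]+\langle\psi_t-\phi,\,q^\circ-q\rangle+\langle\phi-\psi^*,\,p_t-q\rangle,$$

which implies (5). ∎

## Appendix C. Proof of Theorem 1

### C.1 Tools for Log-Concave Contexts

Orthogonal projections of an isotropic log-concave distribution are isotropic and log-concave. We use three further facts about such a distribution $\nu$ on $\mathbb R^n$.

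- **(F1)** If $n=1$, its density is at most $1$ (Lovász and Vempala, 2007).
- **(F2)** If $n=2$, its density is at most $Ae^{-b\|y\|_1}$ for absolute constants $A,b>0$ (Kim and Samworth, 2016).
- **(F3)** If measurable sets $U_1,U_2,U_3$ partition $\mathbb R^n$, then $\nu(U_3)\ge\frac{\ln2}{\sqrt n}\operatorname{dist}(U_1,U_2)\,\nu(U_1)\nu(U_2)$ (Kannan et al., 1995; Lovász and Vempala, 2007).

Assumption 3 is in force throughout this appendix.

**Lemma 3.** *Assumption 2 holds with the same $\kappa$, $\beta=\gamma/2$ and $\rho=\lambda\gamma/(4\kappa)$, where $\lambda=\sqrt{\gamma/(8\kappa)}$.*

*Proof.* The moment bound follows from $P\le\kappa\mu$. Let $v=(v_0,v')$ be a unit vector. If $\|v'\|\ge\lambda$, then (F1) bounds the mass of the slab by $2\kappa\rho/\lambda=\gamma/2$. Otherwise $|v_0|>3/4$, since $\lambda\le1/4$. As $\rho\le1/4$, the slab then lies in $\{|\langle v',x\rangle|>1/2\}$, which has mass at most $4\kappa\lambda^2=\gamma/2$. ∎

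**Lemma 4 (Margin).** *Let $g$ be affine with $\|\nabla g\|\ge\Delta>0$, and let $\xi$ be affine with coefficient norm at most $\epsilon$. Then $P(|g|\le u)\le2\kappa u/\Delta$ for all $u>0$, and*

$$\mathbb E_x\big[|\xi|^i\,\mathbf 1\{|g|\le2|\xi|\}\big]\le C\epsilon^{i+1}/\Delta\qquad\text{for }i=0,1.$$

*Proof.* The first claim follows from (F1).

For the second, choose orthonormal coordinates $y=(y_1,y_2)$ on a plane containing both gradients, with $y_1$ along $\nabla g$. If $d=1$, first append an independent standard Gaussian coordinate. On the shell $j-1\le\|y\|_1<j$ we have $|\xi|\le2j\epsilon$. There, the event confines $y_1$ to an interval of length $8j\epsilon/\Delta$, and $y_2$ lies in an interval of length $2j$. By (F2), the expectation is at most

$$\kappa\sum_{j\ge1}(2j\epsilon)^i\,Ae^{-b(j-1)}\,\frac{16j^2\epsilon}\Delta\le\frac{C\epsilon^{i+1}}\Delta.\qquad∎$$

**Lemma 5 (Price Stability).** *Suppose the coefficient vectors of $f_1,\dots,f_K$ have norm at most $2$. Let $q$ and $q'$ be the shares under $P$ of an $(f,\psi)$-greedy rule and an $(f,\psi')$-greedy rule. If all their coordinates are at least $\gamma/2$, then*

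$$\operatorname{osc}(\psi'-\psi)\le C\|q'-q\|_\infty.$$

*Proof.* Sort the coordinates of $\psi'-\psi$, and let $u$ be the largest gap between consecutive values. Then $u\ge\operatorname{osc}(\psi'-\psi)/K$, and we may assume $u>0$. Let $J$ be the set of arms below this gap, and define

$$h(x)=\max_{k\in J}\big(f_k(x)-\psi_k\big)-\max_{k\notin J}\big(f_k(x)-\psi_k\big).$$

The first rule selects an arm in $J$ only on $U_1=\{h\ge0\}$. Replacing $\psi$ by $\psi'$ increases $h$ by at least $u$, so the second rule selects an arm outside $J$ only on $U_2=\{h\le-u\}$. Hence $P(U_1)$ and $P(U_2)$ are at least $\gamma/2$, and the remaining set $U_3$ satisfies

$$P(U_3)\le1-\sum_{k\in J}q_k-\sum_{k\notin J}q'_k\le K\|q'-q\|_\infty.$$

The function $h$ is $4$-Lipschitz and depends only on the projection of $x$ onto a subspace of dimension at most $K$. Applying (F3) to the projection of $\mu$ gives

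$$P(U_3)\ge\frac1\kappa\cdot\frac{\ln2}{\sqrt K}\cdot\frac u4\cdot\Big(\frac\gamma{2\kappa}\Big)^2.$$

Comparing the two bounds proves the lemma. ∎

### C.2 Proof of the Faster Rate

By Lemma 3, Appendix A applies with constants polynomial in $\kappa$ and $1/\gamma$. If $\Delta\le\sqrt{d/T}$, then $\mathcal R(T,d,\Delta)=\sqrt{dT}$ and Theorem 2 suffices. Assume from now on that $\Delta>\sqrt{d/T}$.

Fix $t$ and work on $\mathcal E_t$, using the notation of Proposition 7. Write $\epsilon=\epsilon_t$ and $\omega=\omega_t$, and define

$$g_{jk}=(r_j-\psi_j^*)-(r_k-\psi_k^*),\qquad L=\mathbb E_x[g_{a^*a}].$$

For $j\ne k$ we have $\|\nabla g_{jk}\|\ge\Delta$. Since $\pi^*$ is greedy, $g_{a^*a}\ge0$. By the definition of $H_t$ and Lemma 1(b),

$$H_t=L+\langle\psi^*,p^*-p_t\rangle\ge L. \tag{8}$$

We now bound each term in (5).

**Estimation error.** If $a\ne a^*$, then either $|\xi_a-\xi_{a^*}|\le g_{a^*a}/2$ or $|g_{a^*a}|\le2|\xi_a-\xi_{a^*}|$. Summing Lemma 4 with $i=1$ over all pairs of distinct arms gives

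$$\mathbb E_x[\xi_a-\xi_{a^*}]\le L/2+C\epsilon^2/\Delta. \tag{9}$$

**Price change due to pacing.** Lemma 5 and Proposition 7 give

$$\operatorname{osc}(\psi_t-\phi)\le C\omega. \tag{10}$$

**Price error.** For every $u>0$, Markov's inequality and Lemma 4 bound the probability that $a\ne a^*$ by $L/u+2K^2\kappa u/\Delta$. Optimizing over $u$ gives $\|q-p^*\|_\infty\le C\sqrt{L/\Delta}$.

Let $\tilde q$ be the shares under $P$ of any $(\hat r,\psi^*)$-greedy rule. If this rule selects $k$ while $\pi^*$ selects $j\ne k$, then $0\le g_{jk}\le\xi_k-\xi_j$. Lemma 4 with $i=0$ therefore gives $\|\tilde q-p^*\|_\infty\le C_1\epsilon/\Delta$ for a constant $C_1$.

If $C_1\epsilon/\Delta\le\gamma/2$, then all coordinates of $\tilde q$ are at least $\gamma/2$. Applying Lemma 5 to $q^\circ$ and $\tilde q$, and then the triangle inequality, yields

$$\operatorname{osc}(\phi-\psi^*)\le C\big(\omega+\sqrt{L/\Delta}+\epsilon/\Delta\big). \tag{11}$$

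If instead $C_1\epsilon/\Delta>\gamma/2$, then (11) follows from Lemma 2 after increasing $C$.

**Combining the terms.** Substitute (9), (10) and (11) into (5). Using $\Delta\le2$ and the AM–GM inequality,

$$H_t\le\frac L2+C\Big(\frac{\epsilon^2}\Delta+\omega^2+\omega\sqrt{\frac L\Delta}+\frac{\omega\epsilon}\Delta\Big)\le\frac{3L}4+\frac{C(\epsilon+\omega)^2}\Delta.$$

By (8), this implies $H_t\le C(\epsilon+\omega)^2/\Delta$. Then (4) gives $\mathbb E[H_t\mathbf 1_{\mathcal E_t}]\le Cm_t^2/\Delta$. We also have (7) and $\min(1,m_t^2)\le2\min(m_t,m_t^2/\Delta)$. Therefore (6) yields

$$\mathrm{Regret}\le C\sum_{n=1}^T\min\Big(\sqrt{\frac dn},\ \frac d{n\Delta}\Big).$$

The terms with $n\le d/\Delta^2$ sum to at most $2d/\Delta$. The others sum to at most $\frac d\Delta\big(1+\log\frac{T\Delta^2}d\big)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Proof of Part (a)

Let $m=d-1$ and $\sigma=\frac12\max(\Delta_0,\sqrt{d/T})\le\frac12$. Draw $\vartheta$ uniformly from $[-\sigma/\sqrt m,\sigma/\sqrt m]^m$, and set

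$$w=(\sigma,\vartheta),\qquad r_1(x)=\langle w,x\rangle,\qquad r_2(x)=-\langle w,x\rangle.$$

Since $\sigma\le\|w\|\le\sqrt2\sigma$, every such instance is admissible and has separation at least $\Delta_0$. Choosing the better arm gives equal shares, so $\mathrm{OPT}=c_0\|w\|$ with $c_0=\sqrt{2/\pi}$.

**An estimation bound.** After a known sign change, each observation is $\langle w,x_j\rangle$ plus independent standard Gaussian noise, whichever arm was played. The history after $n$ rounds is thus a function of $n$ i.i.d. regression samples and an independent seed.

Let $X\in\mathbb R^{n\times m}$ hold the last $m$ coordinates of the contexts. The maximum entropy property of Gaussians and the concavity of $\log\det$ give

$$I(\vartheta;\mathcal F_n)\le\frac12\,\mathbb E\log\det\Big(I+\frac{\sigma^2}mX^\top X\Big)\le\frac m2\log\Big(1+\frac{n\sigma^2}m\Big).$$

The differential entropy of $\vartheta$ is $\frac m2\log(4\sigma^2/m)$. For any $\mathcal F_n$-measurable $\hat\vartheta$, the conditional entropy of $\vartheta$ given $\mathcal F_n$ is at most $\frac m2\log\big(2\pi e\,\mathbb E\|\hat\vartheta-\vartheta\|^2/m\big)$. Hence

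$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac2{\pi e}\cdot\frac{\sigma^2}{1+n\sigma^2/m}. \tag{12}$$

**From regret to estimation.** Given $\mathcal F_n$, let $\chi(x)\in[-1,1]$ be the probability of playing arm $1$ on context $x$ minus the probability of playing arm $2$. Let $v=\mathbb E_x[\chi(x)x]/c_0$ and $u=w/\|w\|$. Then $\|v\|\le1$, and the conditional regret of round $n+1$ is

$$c_0\|w\|\big(1-\langle u,v\rangle\big)\ge\frac{c_0\sigma}2\|u-v\|^2.$$

We have $u_1\ge1/\sqrt2$ and $\vartheta=\sigma u_{2:d}/u_1$. The estimator $\hat\vartheta=\sigma v_{2:d}/\max(v_1,1/\sqrt2)$ therefore satisfies

$$\|\hat\vartheta-\vartheta\|\le\sigma\big(\sqrt2\,\|v_{2:d}-u_{2:d}\|+2|v_1-u_1|\big)\le\sqrt6\,\sigma\|u-v\|.$$

By (12), for an absolute $c'>0$ the regret averaged over $\vartheta$ is at least

$$c'\sum_{n=0}^{T-1}\frac\sigma{1+n\sigma^2/m}\ge\frac{c'm}\sigma\log\Big(1+\frac{T\sigma^2}m\Big)\ge c\,\mathcal R(T,d,\Delta_0).$$

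The last step uses $d/2\le m\le d$ and $T\sigma^2/d\ge1/4$. ∎

### D.2 Proof of Part (b)

Let $d=1$ and $\mathcal C=\{(\gamma,1-\gamma)\}$. The context is $0$ with probability $\alpha$ and is otherwise uniform on $(0,1)$. Let $r_1(x)=x$ and $r_2(x)=x/2$, with no noise.

The optimal rule plays arm $1$ above a threshold $x^*=2(\psi_1^*-\psi_2^*)\in[0,1)$. By (1) and feasibility,

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\ell_t+O(1),\qquad\ell_t=\max_k\big(r_k(x_t)-\psi_k^*\big)-\big(r_{a_t}(x_t)-\psi^*_{a_t}\big)\ge0.$$

Playing arm $2$ on a context above $(1+x^*)/2$ gives $\ell_t\ge(1-x^*)/4$. With probability $1-o(1)$, there are $\Omega(T)$ such contexts in the first $T/2$ rounds. It thus suffices to show that, with probability bounded away from zero, arm $1$ receives no positive context in these rounds.

Let $\alpha'=(\alpha+\gamma)/2$. A random walk with positive drift stays non-negative forever with positive probability. Hence the event

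$$\mathcal A=\{\hat P_n(\{0\})\ge\alpha'\text{ for all }n\ge1\}$$

has positive probability. Let $t_1$ be the time of the first positive context, and fix $n_1$ such that $\mathbb P(\mathcal A,\ t_1\le n_1)\ge\mathbb P(\mathcal A)/2$.

In round $t_1$ all estimates are zero, so the arm is drawn from $q_{t_1}$ using only the tie-breaking randomness. If $t_1\le n_1$, then $\|D_{t_1-1}\|_\infty\le n_1/(T-n_1)$, so $q_{t_1,2}\ge1/4$ for large $T$. Therefore

$$\mathbb P(\mathcal A,\ t_1\le n_1,\ a_{t_1}=2)\ge\mathbb P(\mathcal A)/8.$$

By Proposition 5 with $\beta=\gamma$, with probability $1-o(1)$ the algorithm does not close and $0<q_{t,1}<\alpha'$ in every round $t\le T/2$.

On the intersection of these events, we argue by induction over $t\in(t_1,T/2]$. Suppose arm $1$ has only been played at $0$, so that $\hat r_1\equiv0$. Arm $2$ has been played at a positive context, so $\hat r_2$ has positive slope. Indeed, $\hat r_2$ is exact if the arm has seen two distinct contexts, and otherwise its coefficient vector is a positive multiple of $(1,x_{t_1})$.

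The rule $\pi_t$ therefore plays arm $1$ below a threshold and arm $2$ above it. Since $0<q_{t,1}<\hat P_{t-1}(\{0\})$, this threshold must be exactly $0$. Arm $1$ again receives no positive context, which completes the induction. ∎
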